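# Larger Reservoirs Can Fit Worse: Lower Bounds on the Training Loss of Echo State Network-Based MIMO-OFDM Symbol Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*— Jere, Safavinejad and Liu size an echo state network (ESN) symbol detector by adding a generalization bound to its training loss, and argue that the training loss decreases monotonically with the number of neurons $M$. We show that this monotonicity can fail severely. We consider ReLU and tanh ESNs with sparse Gaussian reservoir weights and uniform input weights that avoid a neighborhood of zero. The subcarrier symbols are Gaussian, and their number $N_{\rm sc}$ is fixed and sufficiently large. For sparsity close to one, we construct a two-tap MIMO channel at high SNR with the following property. Given enough pilots, enlarging the reservoir by a constant factor raises the expected training loss of half of the streams from nearly zero to nearly their full power, with or without a skip connection. The transition occurs when the mean in-degree is of order $\log M$. Above it, a ReLU ESN without a skip connection has, with high probability, loss at least of order $M^{-1-30/N_{\rm sc}}$ for every readout. For dense reservoirs this exponent is tight up to the term $30/N_{\rm sc}$.**

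***Index Terms*— Reservoir computing, echo state network, training loss, lower bound, sparsity, MIMO-OFDM, symbol detection.**

## I. Introduction

An echo state network (ESN) passes its input through a fixed random recurrent layer, the reservoir, and fits only a linear readout. This makes it attractive for wireless receivers, which must be retrained in every subframe. The main design choice is the reservoir size $M$.

Jere, Safavinejad and Liu [1] base this choice on two results. The first is a generalization bound that grows with $M$. The second is that the training loss decreases monotonically with $M$ [1, Sec. IV-C]. Together they suggest that overfitting is the only statistical cost of a larger reservoir.

The argument for the second result is that least squares projects the target onto a subspace whose dimension grows with $M$. These subspaces need not be nested, however, because each new neuron feeds into the old ones and changes their outputs. One might still expect monotonicity to hold approximately, after averaging over the random reservoir. We show that even this weaker statement is false.

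### A. Our Contributions

All results hold under Assumptions 1–3 of Sec. III-C. Let $d$ be the mean number of recurrent connections entering a neuron.

- When $d$ exceeds a large multiple of $\log M$, we bound from below the nonlinear distortion of *every* readout. The readout norm is unrestricted and the neurons are noiseless.
- When $d$ lies between one and a small multiple of $\log M$, we show that the reservoir reproduces two-tap linear filters with much smaller distortion, provided that there are enough subcarriers.
- At fixed sparsity, $d$ grows with $M$. For sparsity close to one, high SNR and many pilots, we use this to construct a channel on which the normalized expected training loss of a stream rises from nearly $0$ to nearly $1$. No larger rise is possible, since the zero readout has loss $1$.
- For dense ReLU reservoirs without a skip connection, we determine the best possible decay exponent of the loss up to $30/N_{\rm sc}$.

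Sec. II reviews related work. Sec. III develops the two bounds, Sec. IV applies them to symbol detection, and Sec. V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf e_1$ is the first coordinate vector, and $\mathbf x|_S$ is the restriction of $\mathbf x$ to an index set $S$. The positive constants $c,C$ may change from line to line. They depend only on the fixed parameters $D,T,B,\gamma,w_0$ introduced below. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $M\to\infty$, uniformly over the stated sparsities and channels.

## II. Related Work

### A. Reservoir Size and Sparsity

The usual advice is to make the reservoir as large as overfitting and hardware allow, and to treat sparsity as unimportant [2], [3]. Good performance of very sparse reservoirs has been observed experimentally [4], [5]. Upper bounds on the approximation error that decrease with $M$ are known for structured random reservoirs [6], [7] and for linear reservoirs [8].

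Non-monotonicity of the *test* loss near the interpolation threshold is well known [9], and the risk of linear ESNs has been analyzed by random matrix methods [10]. The effect shown here is different: it concerns the training loss and persists with unlimited data. We are not aware of an earlier proof of such an effect.

### B. Approximation by Random Features

Classical lower bounds for fixed or random features [11], [12] use nonlinear targets in high dimension. Our targets are linear, the input dimension is fixed, and the recurrence makes the features dependent.

We borrow several tools. Gaussian conditioning along an iteration comes from [13], [14]. Distinguishing neurons by their singularities is a theme of identifiability results such as [15]. The upper bounds use stratified sampling as in [16] and the polynomial norming argument of scattered data approximation [17].

## III. Approximation Limits of Echo State Networks

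### A. Signal Model and Network

We use the real-valued ESN of [1, Sec. III], with real and imaginary parts of signals stacked. One OFDM symbol consists of samples $\mathbf s(1),\dots,\mathbf s(T)\in\mathbb R^D$, where $T=N_{\rm cp}+N_{\rm sc}$. As in the Toeplitz model of [1], the received signal is

$$\mathbf u(t)=\sum_{l=0}^{t-1}\mathbf H_l\,\mathbf s(t-l)+\sigma_n\mathbf n(t)\in\mathbb R^D,\tag{1}$$

where $\mathbf n$ is standard white Gaussian noise. We set $\mathbf u(0)=\mathbf 0$. Starting from $\mathbf x(0)=\mathbf 0$ in each symbol, the reservoir computes

$$\mathbf h(t)=\mathbf W_{\rm res}\mathbf x(t-1)+\mathbf W_{\rm in}\mathbf u(t),\qquad \mathbf x(t)=\sigma(\mathbf h(t))\in\mathbb R^M.\tag{2}$$

Each stream has a readout $y(t)=\mathbf c^T\mathbf x(t)+\mathbf b^T\mathbf u(t)$. Without the skip connection, $\mathbf b=\mathbf 0$. Row $j$ of $\mathbf W_{\rm in}$ is $\mathbf w_j^T$, and its first entry is $w_{j1}$.

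### B. Problem Formulation

For a given reservoir, the best achievable loss on stream $k$ is

$$\mathcal L_k^*=\min_{\rm readout}\ \frac1T\sum_{t=1}^T\mathbb E\big(y(t)-s_k(t)\big)^2\in[0,1].$$

The training loss $\mathcal L_{{\rm train},k}$ is the same minimum with the expectation replaced by an average over $N$ independent pilot symbols. The pseudoinverse readout attains it. The loss in [1] is $T\sum_k\mathcal L_{{\rm train},k}$. Averaging over pilots and reservoirs gives

$$\mathbb E\mathcal L_{{\rm train},k}\le\mathbb E\mathcal L^*_k\ \text{ for all }N,\qquad \lim_{N\to\infty}\mathbb E\mathcal L_{{\rm train},k}=\mathbb E\mathcal L_k^*.\tag{3}$$

The inequality follows by using the optimal readout on the pilots. For the limit, apply the strong law to the Gram matrix of the target and a maximal linearly independent set of features, and then use Fatou's lemma.

### C. Main Results

*Assumption 1:* The samples $\mathbf s(1),\dots,\mathbf s(N_{\rm sc})$ are independent standard Gaussian vectors, and $\mathbf s(t)=\mathbf s(t-N_{\rm sc})$ for $t>N_{\rm sc}$. This is OFDM with a cyclic prefix and Gaussian subcarrier symbols.

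*Assumption 2:* The channel satisfies $\sum_l\|\mathbf H_l\|+\sigma_n\le B$, and $\mathbf H_0\mathbf v=\mathbf e_1$ for some $\mathbf v$ with $\|\mathbf v\|\le B$.

*Assumption 3:* The activation is ReLU or tanh, and $\gamma,w_0\in(0,1)$ are fixed. The entries of $\mathbf W_{\rm in}$ are uniform on $\{w:w_0\le|w|\le1\}$. The reservoir matrix is $\mathbf W_{\rm res}=\gamma\mathbf A/\|\mathbf A\|$, or zero if $\mathbf A=\mathbf 0$. Each entry of $\mathbf A$ is zero with probability $\kappa$ and standard Gaussian otherwise. All entries are independent.

This initialization is among those allowed in [1], and $w_0$ may be arbitrarily small. The mean in-degree is $d=(1-\kappa)M$. Put $\nu=2D+1$.

**Theorem 1:** *Under Assumptions 1–3, let $20\le t\le N_{\rm sc}$. There is a constant $C_1$ such that, if $d\ge C_1\log M$, the following holds w.h.p. For every $\mathbf c\in\mathbb R^M$ and every linear function $\ell$ of the transmitted samples and noise up to time $t$,*

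$$\mathbb E\big(\mathbf c^T\mathbf x(t)-\ell\big)^2\ge\lambda\|\mathbf c\|^2,\qquad 
\lambda=\begin{cases}M^{-30/t}&\text{for ReLU},\\ \exp(-M^{15/t})&\text{for tanh}.\end{cases}$$

**Theorem 2:** *Under Assumptions 1–3, let $1\le d\le c_1\log M$, where $c_1=1/(8\nu)$. W.h.p., for all $\mathbf p,\mathbf p'$ of norm at most one, there is $\mathbf c$ with*

$$\frac1T\sum_{t=1}^T\mathbb E\big(\mathbf c^T\mathbf x(t)-\mathbf p^T\mathbf u(t)-\mathbf p'^T\mathbf u(t-1)\big)^2\le\eta,\qquad
\eta=\begin{cases}M^{-1-1/\nu}&\text{for ReLU},\\ \exp(-M^{c_2})&\text{for tanh}.\end{cases}$$

*Here $c_2>0$ depends only on $D$.*

### D. Proof Strategy

The argument has three steps.

1) When $d$ is large, a change in an earlier input leaves a random trace in every neuron (Lemma 1).
2) Viewed as functions of the current input, the neurons therefore bend at positions that move differently as the past varies. No fixed readout can cancel these bends (Lemma 2).
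3) When $d$ is small, many neurons depend on only two input samples, and their bends can be cancelled (Lemmas 3 and 4).

We first record two estimates. By [18], an $M\times M$ matrix of independent centered Gaussians with variances at most one has expected norm at most $C\sqrt{V+\log M}$, where $V$ is the largest row or column sum of the variances. With Chernoff bounds and Gaussian concentration, this gives w.h.p.

$$\|\mathbf A\|\le C\sqrt{d+\log M}.\tag{4}$$

If $d\ge\log M$, a single row gives $\|\mathbf A\|\ge\sqrt d/2$ w.h.p. In that case $\mathbf W_{\rm res}=\beta\mathbf A/\sqrt d$, with $\beta$ in a fixed compact interval $I\subset(0,\infty)$.

Next, $\|\mathbf W_{\rm in}\|\le\sqrt{DM}$. Whenever $\|\mathbf W_{\rm res}\|\le C$, iterating (2) gives

$$\|\mathbf x(t)-\mathbf x'(t)\|\le C\sqrt M\max_{\tau}\|\mathbf u(\tau)-\mathbf u'(\tau)\|\tag{5}$$

for any two inputs. Likewise, if $\|\mathbf A\|\le C\sqrt d$, then $\mathbf h(t)$ is Lipschitz in $\beta\in I$ with constant $C\sqrt M\max_\tau\|\mathbf u(\tau)\|$.

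Let $S_i$ be the support of row $\mathbf A_i$. If $d\ge C_1\log M$, then w.h.p. every $S_i$ has between $d/2$ and $2d$ elements, at least $d/8$ of which satisfy $w_{j1}>0$. For Lemma 1, fix such supports and input weights, and take $\mathbf W_{\rm res}=\beta\mathbf A/\sqrt d$ with a *deterministic* $\beta\in I$.

Run the network on two deterministic inputs $\mathbf u,\mathbf u'$. Let $\mathcal F_\tau$ be the σ-field generated by both preactivation sequences up to time $\tau$, and put

$$F_i(\tau)=\operatorname{span}\{\mathbf x(r)|_{S_i},\ \mathbf x'(r)|_{S_i}:r<\tau\}.$$

Each state is determined by earlier matrix–vector products. Conditioning on $\mathcal F_\tau$ therefore reveals exactly the projection of each $\mathbf A_i$ onto $F_i(\tau)$. The orthogonal components remain independent standard Gaussians [13], [14]. Given $\mathcal F_\tau$, the pairs $(h_i(\tau+1),h_i'(\tau+1))$ are thus independent Gaussian vectors, with covariances determined by

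$$\boldsymbol\alpha^T\boldsymbol\Gamma_i(\tau+1)\boldsymbol\alpha=\frac{\beta^2}{d}\operatorname{dist}^2\Big(\big(\alpha_1\mathbf x(\tau)+\alpha_2\mathbf x'(\tau)\big)|_{S_i},\,F_i(\tau)\Big).\tag{6}$$

**Lemma 1:** *Suppose that $\mathbf u,\mathbf u'$ are bounded by a constant, agree before a time $\tau_0\in[2,t-1]$, and satisfy $\mathbf u'(\tau_0)-\mathbf u(\tau_0)=\Delta\mathbf e_1$ with $M^{-1/2}\le|\Delta|\le1$. Suppose also that $\mathbf w_j^T\mathbf u(1)\ge1$ whenever $w_{j1}>0$. If $d\ge C_1\log M$ with $C_1$ and $M$ large enough, then with probability at least $1-M^{-11}$,*

$$\boldsymbol\Gamma_i(t)\succeq c\Delta^2\mathbf I_2\quad\text{and}\quad|h_i(t)|\le\log M\qquad\text{for all }i.$$

*Proof:* We begin with upper bounds. Let $R_j(\tau)$ be the norm of the projection of $\mathbf A_j$ onto $F_j(\tau)$. Given $\mathcal F_\tau$, the increments $R_j(\tau+1)^2-R_j(\tau)^2$ are independent chi-squared variables with at most two degrees of freedom. Hence, except with probability $CMe^{-cd}$, we have $\sum_{j\in S_i}R_j(\tau)^2\le Cd$ for all $i$ and all $\tau\le t$.

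Since $|\sigma(h)|\le|h|$, induction on $\tau$ and Cauchy–Schwarz give, for both trajectories,

$$|h_j(\tau)|\le C(1+R_j(\tau)),\qquad\|\mathbf x(\tau)|_{S_i}\|^2\le Cd.\tag{7}$$

In particular, $|h_j(t)|\le\log M$ for all $j$, outside a further event of probability $CMe^{-c\log^2M}$. The conditional variances are at most $C$. The conditional means at time $\tau+1$ are at most $C(1+R_j(\tau))$ in magnitude. So at least half of the indices in each $S_i$ have conditional means bounded by a constant. Call these indices *regular*.

We now prove by induction, for $2\le\tau\le t$, that:

- the diagonal entries of every $\boldsymbol\Gamma_i(\tau)$ are at least $c$;
- if $\tau>\tau_0$, then every $\boldsymbol\Gamma_i(\tau)\succeq c\Delta^2\mathbf I_2$.

The case $\tau=2$ follows from (6) and the assumption on $\mathbf u(1)$.

Assume the claims at time $\tau<t$, and condition on $\mathcal F_{\tau-1}$. For a regular $j$ and a unit vector $\boldsymbol\alpha$, write $(h,h')=(h_j(\tau),h'_j(\tau))$ and $Y_j=\alpha_1\sigma(h)+\alpha_2\sigma(h')$. We show that

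$$\inf_{y\in\mathbb R}\Pr\big(|Y_j-y|\ge c\delta_*\big)\ge c\tag{8}$$

in three cases.

*(a) $\boldsymbol\alpha$ is a coordinate vector and $\delta_*=1$.* The relevant preactivation has density bounded below on $[0,1]$, where $\sigma'\ge c$. This gives (8).

*(b) $\tau=\tau_0$ and $\delta_*=|\Delta|$.* Here $h'=h+\delta$ with $\delta=w_{j1}\Delta$. Thus

$$Y_j=(\alpha_1+\alpha_2)\sigma(h)+\alpha_2\delta\,\sigma_\delta(h),\qquad\sigma_\delta(h)=\frac{\sigma(h+\delta)-\sigma(h)}{\delta}.$$

The coefficient vector $(\alpha_1+\alpha_2,\alpha_2\delta)$ has norm at least $|\delta|/3$. Set $\sigma_0=\sigma'$. For each $|\delta|\le1$, the functions $1,\sigma,\sigma_\delta$ are linearly independent in $L^2[-2,2]$. They are uniformly bounded there and depend continuously on $\delta$ in that space.

By compactness, every unit combination of $\sigma$ and $\sigma_\delta$ has distance at least $c$ from the constants. Being bounded, it differs from any given constant by at least $c$ on a set of measure at least $c$. The density of $h$ is bounded below on $[-2,2]$, so (8) follows.

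*(c) $\tau>\tau_0$ and $\delta_*=|\Delta|$.* By symmetry, suppose $|\alpha_2|\ge1/\sqrt2$. The covariance bound lets us write $h'=\bar h+\delta g$, where $\delta=c|\Delta|\le1$, the standard Gaussian $g$ is independent of $(h,\bar h)$, and $\bar h$ has at least half the variance of $h'$.

With probability at least $c$, we have $\bar h\in[0,1]$. Given such $(h,\bar h)$, the values of $Y_j$ for $g\in[0,1]$ and those for $g\in[2,3]$ are separated by $c\delta$. One of these two ranges is at distance at least $c\delta/2$ from $y$, which gives (8).

To finish the induction, fix $i$. The space $F_i(\tau)$ is $\mathcal F_{\tau-1}$-measurable and has dimension at most $2t$. Form at least $cd$ disjoint groups of $2t+1$ regular indices in $S_i$. Each group supports a unit vector orthogonal to $F_i(\tau)$, and this vector has a coordinate of magnitude at least $(2t+1)^{-1/2}$.

Condition on the other coordinates and apply (8). The inner product of that vector with $(Y_j)_j$ then has magnitude at least $c\delta_*$ with probability at least $c$. The groups are independent, and their vectors are orthonormal. A Chernoff bound shows that the squared distance in (6) is at least $cd\delta_*^2$, except with probability $e^{-cd}$.

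By (7), the distance is $C\sqrt d$-Lipschitz in $\boldsymbol\alpha$. A union bound over $i$ and an $M^{-1}$-net of the unit circle completes the induction step. The total failure probability is at most $CM^2e^{-cd}+CMe^{-c\log^2M}\le M^{-11}$. □

We next define a family of probing inputs. Collect the transmitted samples and noise up to time $t$ in a vector $\boldsymbol\xi\in\mathbb R^{2Dt}$. Let $\mathbf v_\tau\in\mathbb R^{2Dt}$ have $\mathbf v$ in the position of $\mathbf s(\tau)$ and zeros elsewhere.

Let $Q$ be the unit cube centered at $K\mathbf v_1$. On $Q$ we have $\mathbf u(1)=K\mathbf e_1+O(1)$, so a large constant $K$ ensures the condition on $\mathbf u(1)$ in Lemma 1. Set

$$q=\lceil M^{6/(t-2)}\rceil,\qquad\Omega=q\log M,\qquad 
Z=\Big\{\sum_{\tau=2}^{t-1}\frac{k_\tau}{q}\mathbf v_\tau:\ k_\tau\in\{0,\dots,q-1\}\Big\}.$$

Then $M^6\le|Z|\le CM^6$, and $\Omega\le M^{1/2}$ for large $M$. Given $\boldsymbol\xi\in Q$, let $h_j^{\boldsymbol\zeta}$ be the value of $h_j(t)$ produced by $\boldsymbol\xi+\boldsymbol\zeta$.

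**Lemma 2:** *In the setting of Theorem 1, for each $\boldsymbol\xi\in Q$ the following holds w.h.p., uniformly in $\boldsymbol\xi$. All $|h_j^{\boldsymbol\zeta}|$ are at most $2\log M$, and*

$$\frac1{|Z|}\sum_{\boldsymbol\zeta\in Z}\Big|\sum_{j=1}^Mz_j\,e^{\mathrm i\Omega h_j^{\boldsymbol\zeta}/w_{j1}}\Big|^2\ge\frac12\|\mathbf z\|^2\qquad\text{for all }\mathbf z\in\mathbb C^M.\tag{9}$$

*Proof:* First take $\beta$ deterministic. The relevant Gram matrix has unit diagonal and entries

$$G_{jk}=\frac1{|Z|}\sum_{\boldsymbol\zeta}\exp\Big(\mathrm i\Omega\big(h_j^{\boldsymbol\zeta}/w_{j1}-h_k^{\boldsymbol\zeta}/w_{k1}\big)\Big).$$

For $j\ne k$, expand $\mathbb E|G_{jk}|^2$ as an average over pairs $(\boldsymbol\zeta,\boldsymbol\zeta')$. Equal pairs contribute $1/|Z|$. Distinct pairs satisfy Lemma 1 with $|\Delta|\ge1/q$.

Given $\mathcal F_{t-1}$, rows $j$ and $k$ are independent. On the event $\boldsymbol\Gamma_j(t)\succeq c\Delta^2\mathbf I_2$, the Gaussian characteristic function for row $j$ has modulus at most $e^{-c\Omega^2\Delta^2}\le e^{-c\log^2M}$. Hence

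$$\mathbb E\|\mathbf G-\mathbf I\|_F^2\le M^2\big(M^{-6}+e^{-c\log^2M}+M^{-11}\big)\le2M^{-4}.$$

Apply Markov's inequality and a union bound over an $M^{-3}$-net of $I$. With probability $1-O(1/M)$, we have $\|\mathbf G-\mathbf I\|\le1/4$ at every net point. Lemma 1 also gives $|h_j^{\boldsymbol\zeta}|\le\log M$ for all $j$, all $\boldsymbol\zeta$ and all net points, except with probability $O(M^{-2})$.

Moving from the nearest net point to the actual $\beta$ changes each preactivation by $O(M^{-5/2})$. It therefore changes $\mathbf G$ by $O(\Omega M^{-3/2})=o(1)$ in norm. □

We turn to small $d$. Call $(i,j)$ a *relay pair* if $S_i=\emptyset$ and $S_j=\{i\}$. Neuron $j$ then outputs

$$\varphi_{\boldsymbol\theta}=\sigma\Big(\mathbf w^T\mathbf u(t)+\varrho\,a\,\sigma\big(\mathbf w'^T\mathbf u(t-1)\big)\Big),\tag{10}$$

where $\boldsymbol\theta=(\mathbf w,a,\mathbf w')=(\mathbf w_j,A_{ji},\mathbf w_i)\in\mathbb R^\nu$ and $\varrho=\gamma/\|\mathbf A\|$. Let $\Theta$ be the set of possible parameters with $|a|\le1$. Partition it into boxes whose sides are of order $r=M^{-(1-3c_1)/\nu}$.

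**Lemma 3:** *If $1\le d\le c_1\log M$, then w.h.p. $1/\log M\le\varrho\le1/10$. W.h.p. there is also a family of disjoint relay pairs, chosen using only the supports, whose parameters meet every box.*

*Proof:* The bounds on $\varrho$ follow from (4) and from $\max_{i,j}|A_{ij}|\to\infty$ in probability.

Split the neurons into two halves. Since $\kappa^M\ge e^{-d}/2$, the first half w.h.p. contains at least $cMe^{-d}$ empty rows. For each such row $i$, a given row of the second half has support $\{i\}$ with probability $(d/M)\kappa^{M-1}$. So $i$ has a partner with probability at least $ce^{-d}$. These events are negatively correlated across $i$, and Chebyshev's inequality gives at least $cM^{1-2c_1}$ disjoint pairs w.h.p.

Given the supports, the parameters of these pairs are independent. Each box has probability of order $r^\nu=M^{-1+3c_1}$. Some box is therefore empty with probability at most $CMe^{-cM^{c_1}}$. □

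**Lemma 4:** *Let $g$ map a fixed box into a Hilbert space, with all unit directional derivatives of order $k\ge1$ bounded by $(Ck)^{2k}$. Suppose that $\|g\|\le\delta$ on a subset that comes within $r$ of every point. Then, for small $r$, we have $\|g\|\le2\delta+\exp(-r^{-1/5})$ on the whole box.*

*Proof:* Pairing with unit vectors reduces the claim to scalar $g$. Put $k=\lfloor r^{-1/4}\rfloor$. Take a subcube of side $K'k^2r$ containing the point of interest. On it, $g$ differs from a Taylor polynomial $P$ of degree below $k$ by at most $(Ck^3r)^k\le e^{-k}$.

Markov's polynomial inequality bounds each partial derivative of $P$ on the subcube by $2\sup|P|/(K'r)$. Every point of the subcube is within $O(r)$ of a sample point inside it. For a large constant $K'$, it follows that $\sup|P|\le2(\delta+e^{-k})$. Thus $|g|\le2\delta+3e^{-k}$. □

Appendices A and B complete the proofs of Theorems 1 and 2.

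### E. Comparison of the Two Regimes

By (5), a reservoir output of unit power needs $\|\mathbf c\|^2\ge c/M$. Table I lists the resulting errors for reproducing a fixed nonzero two-tap linear filter from the reservoir alone, on a fixed channel. The exponents in the right column improve as $N_{\rm sc}$ grows, while those in the left column do not depend on it.

TABLE I
MEAN SQUARED ERROR FOR A TWO-TAP LINEAR TARGET OF UNIT POWER

| Activation | $1\le d\le c_1\log M$ | $d\ge C_1\log M$ |
|---|---|---|
| ReLU | $\le CM^{-1-1/(2D+1)}$ | $\ge cM^{-1-30/N_{\rm sc}}$ |
| tanh | $\le C\exp(-M^{c_2})$ | $\ge cM^{-1}\exp(-M^{15/N_{\rm sc}})$ |

## IV. Consequences for Symbol Detection

### A. A Near–Far MIMO Channel

Let $D$ be even. Divide the streams equally into a strong group $\mathbf s^{(1)}$ and a weak group $\mathbf s^{(2)}$. Consider the channel

$$\begin{aligned}\mathbf u^{(1)}(t)&=\mathbf s^{(1)}(t)+\sigma_n\mathbf n^{(1)}(t),\\ \mathbf u^{(2)}(t)&=\epsilon\,\mathbf s^{(2)}(t)+\mathbf s^{(1)}(t-1)+\sigma_n\mathbf n^{(2)}(t),\end{aligned}\tag{11}$$

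with $\mathbf s(0)=\mathbf 0$, $0<\epsilon<1$ and $0\le\sigma_n\le\epsilon^2$. The weak streams lie beneath an echo of the strong ones. The linear filter $(\mathbf u^{(2)}(t)-\mathbf u^{(1)}(t-1))/\epsilon$ recovers each of them with mean squared error at most $2\epsilon^2$. Assumption 2 holds with $B=3$ and $\mathbf v=\mathbf e_1$.

### B. The Training Loss Is Not Monotone

**Theorem 3:** *Let Assumptions 1 and 3 hold, with $D$ even and $N_{\rm sc}$ above a threshold depending only on $D$. Fix $\delta>0$, and write $M_0=1/(1-\kappa)$. For every $\kappa$ sufficiently close to one, there is $\epsilon$ such that the following hold on the channel (11), with or without the skip connection.*

1) *If $M_0\le M\le c_1M_0\log M_0$, then $\mathbb E\mathcal L_{{\rm train},k}\le\delta$ for every stream $k$ and every $N$.*
2) *If $2C_1M_0\log M_0\le M\le M_0^{1+1/(4\nu)}$, then $\mathbb E\mathcal L_{{\rm train},k}\ge1-\delta$ for every weak stream $k$ and all sufficiently large $N$.*

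*Proof:* Put $\alpha=1/(4\nu)$, and use Theorem 1 with $t=N_{\rm sc}$. For ReLU, take $\epsilon^2=M_0^{-1-3\alpha}$ and require $N_{\rm sc}\ge30(1+\alpha)/\alpha$. For tanh, take $\epsilon^2=\exp(-M_0^{c_2}/2)$ and require $N_{\rm sc}\ge\max\{20,60/c_2\}$. In both cases, as $M_0\to\infty$,

$$\eta/\epsilon^2\to0\ \text{ uniformly in range 1},\qquad\epsilon^2M/\lambda\to0\ \text{ uniformly in range 2}.\tag{12}$$

In range 1, $d=M/M_0$ satisfies the hypothesis of Theorem 2. Approximate the coordinates of $\mathbf u^{(1)}(t)$ and of $\mathbf u^{(2)}(t)-\mathbf u^{(1)}(t-1)$, and divide the latter readouts by $\epsilon$. W.h.p. this gives $\mathcal L_k^*\le2\eta/\epsilon^2+4\epsilon^2=o(1)$ for every $k$.

In range 2, $d\ge C_1\log M$. Work on the event of Theorem 1, and take an optimal readout for a weak stream $k$. Its average loss is at most one, so its loss at time $t$ is at most $T$. The function $s_k(t)-\mathbf b^T\mathbf u(t)$ is linear, and therefore $\|\mathbf c\|^2\le T/\lambda$.

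By (5), $\mathbb E\|\mathbf x(t)\|^2\le CM$. The covariance of $\mathbf u(t)$ is at least $\mathbf I$. The triangle inequality then gives $\|\mathbf b\|^2\le CM/\lambda$.

Let $y^0$ be the output of the same readout when the weak streams are set to zero. By (5) and (12), for every $\tau\le T$,

$$\mathbb E\big(y(\tau)-y^0(\tau)\big)^2\le C\epsilon^2\big(M\|\mathbf c\|^2+\|\mathbf b\|^2\big)=o(1).$$

Since $y^0$ is independent of $s_k$, its mean squared error is at least one. Hence $\mathcal L_k^*\ge1-o(1)$ w.h.p.

Both conclusions pass to expectations because $\mathcal L_k^*\in[0,1]$. Eq. (3) completes the proof. □

The end of range 1 and the start of range 2 differ by a constant factor, independent of $\kappa$ and $\delta$.

### C. Rate of Decay at Fixed Sparsity

Let $\mathcal L_k^0$ be the least mean squared error at time $N_{\rm sc}$ among readouts with $\mathbf c=\mathbf 0$. Without the skip connection, $\mathcal L^0_k=1$.

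**Theorem 4:** *Under Assumptions 1–3, take ReLU, $N_{\rm sc}\ge20$ and $d\ge C_1\log M$. The last condition holds for large $M$ at any fixed $\kappa<1$. Then w.h.p.*

$$\mathcal L_k^*\ge c\,\mathcal L_k^0\,M^{-1-30/N_{\rm sc}}.$$

*Conversely, for $\kappa=0$ and the noiseless channel $\mathbf u=\mathbf s$, we have $\mathcal L_k^*\le M^{-1}\log^3M$ w.h.p., without the skip connection.*

*Proof:* Let $e^2\le T\mathcal L_k^*$ be the error of an optimal readout at time $N_{\rm sc}$. Deleting its reservoir term and applying Theorem 1 gives

$$\sqrt{\mathcal L_k^0}\le e+C\sqrt M\|\mathbf c\|\le Ce\sqrt{M/\lambda}.$$

This is the lower bound. Appendix C proves the converse. □

### D. Design Guidance

In range 2 of Theorem 3, every readout fails on the weak streams. More pilots, regularization and sharper generalization bounds cannot repair this. A search over $M$ should therefore not read a rising test loss as evidence of overfitting.

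Two changes avoid the effect. If new neurons never feed old ones and the old weights are not rescaled, the feature spaces are nested and the training loss cannot increase. Alternatively, one can hold the in-degree $d\ge1$ fixed instead of $\kappa$, as [2] suggests for computational reasons. Theorem 2 then applies at all large sizes.

Our results are asymptotic, and we have not estimated the constants. The counterexample needs $\kappa$ close to one, very high SNR and many pilots. It does not contradict the monotone curves simulated in [1] for $\kappa=0.4$ and four pilot symbols. The proofs also do not cover QAM symbols or $w_0=0$.

## V. Conclusion

The training loss of an ESN detector need not decrease with the reservoir size, even approximately and on average. Under Assumptions 1–3, the cause is the growth of the in-degree at fixed sparsity. Once the in-degree exceeds a large multiple of $\log M$, every neuron depends on a long input history, which limits how well any readout can cancel the nonlinear distortion. On a suitable near–far channel, this turns almost perfect recovery of the weak streams into almost complete failure.

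## Appendix A
## Proof of Theorem 1

By Lemma 2, Fubini's theorem and Markov's inequality, w.h.p. the conclusion of Lemma 2 holds on a subset of $Q$ of volume at least $1/2$. Fix such a reservoir, and put $f=\mathbf c^T\mathbf x(t)-\ell$, viewed as a function on $\mathbb R^{2Dt}$.

For $\boldsymbol\xi$ in that subset and $\boldsymbol\zeta\in Z$, define

$$f_{\boldsymbol\zeta}(z)=f(\boldsymbol\xi+\boldsymbol\zeta+z\mathbf v_t)=\sum_jc_j\,\sigma\big(h_j^{\boldsymbol\zeta}+w_{j1}z\big)-(\text{an affine function of }z).$$

Differentiate twice, in the sense of distributions for ReLU, and take the Fourier transform at $\Omega$:

$$\int f_{\boldsymbol\zeta}''(z)e^{-\mathrm i\Omega z}dz=\sum_jc_jm_j\,e^{\mathrm i\Omega h_j^{\boldsymbol\zeta}/w_{j1}},\qquad m_j=|w_{j1}|\,\widehat{\sigma''}(\Omega/w_{j1}).\tag{13}$$

For ReLU, $\widehat{\sigma''}=1$. For tanh, $|\widehat{\sigma''}(\omega)|=\pi\omega^2/|\sinh(\pi\omega/2)|$. Thus $|m_j|\ge m$, where $m=w_0$ for ReLU and $m=w_0e^{-2\Omega/w_0}$ for tanh. By (9), the root mean square of (13) over $Z$ is at least $m\|\mathbf c\|/\sqrt2$.

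Let $\chi$ be a fixed smooth cutoff that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Insert $\chi(z/R)$ in the integral.

- For ReLU, take $R=2\log M/w_0$. All kinks lie in $[-R,R]$, so the integral is unchanged.
- For tanh, take $R=3\Omega/w_0^2$. Since $|\sigma''(y)|\le8e^{-2|y|}$, the integral changes by at most $CM^{9/2}e^{-6\Omega/w_0}\|\mathbf c\|=o(m)\|\mathbf c\|$.

Two integrations by parts and Cauchy–Schwarz bound the truncated integral by $C\Omega^2\sqrt R\,\|f_{\boldsymbol\zeta}\|_{L^2[-2R,2R]}$. Therefore

$$\frac1{|Z|}\sum_{\boldsymbol\zeta}\int_{-2R}^{2R}f_{\boldsymbol\zeta}(z)^2dz\ge\frac{c\,m^2}{\Omega^4R}\|\mathbf c\|^2.$$

Now integrate over $\boldsymbol\xi\in Q$. Each translate $Q+\boldsymbol\zeta+z\mathbf v_t$ lies in a centered ball $\mathcal B$ of radius $CR$, so

$$\int_{\mathcal B}f^2\ge\frac{c\,m^2}{\Omega^4R^2}\|\mathbf c\|^2.\tag{14}$$

The actual vector of samples and noise is standard Gaussian, because $t\le N_{\rm sc}$.

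For ReLU, $f$ is positively homogeneous of degree one, so $\int_{\mathcal B}f^2=CR^{2Dt+2}\,\mathbb Ef^2$. Eq. (14) gives $\mathbb Ef^2\ge M^{-24/(t-2)}(\log M)^{-C}\|\mathbf c\|^2$.

For tanh, the Gaussian density on $\mathcal B$ is at least $e^{-CR^2}$. Eq. (14) gives $\mathbb Ef^2\ge e^{-C\Omega^2}\|\mathbf c\|^2$.

For $t\ge20$, we have $24/(t-2)<30/t$ and $12/(t-2)<15/t$. Both claims follow for large $M$. □

## Appendix B
## Proof of Theorem 2

Work in the Hilbert space with squared norm $T^{-1}\sum_t\mathbb E|f(\mathbf u(t),\mathbf u(t-1))|^2$.

*ReLU.* Let $\mu$ be the law of a relay parameter, restricted to $\Theta$. It is invariant under $(\mathbf w,a)\mapsto-(\mathbf w,a)$ and under $\mathbf w'\mapsto-\mathbf w'$. Since $\sigma(y)-\sigma(-y)=y$, there are constants $k_1,k_2>0$ such that

$$\mathbf p^T\mathbf u(t)+\mathbf p'^T\mathbf u(t-1)=\int_\Theta\psi(\boldsymbol\theta)\varphi_{\boldsymbol\theta}\,d\mu,\qquad\psi=k_1\mathbf p^T\mathbf w+k_2\varrho^{-1}a\,\mathbf p'^T\mathbf w'.$$

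By Lemma 3, w.h.p. each box $E$ contains a relay parameter. Let $\boldsymbol\theta_E$ be the first one, and use the readout

$$\sum_E\mu(E)\,\psi(\boldsymbol\theta_E)\,\varphi_{\boldsymbol\theta_E}.$$

Condition on the supports and on which parameters fall in which boxes. The $\boldsymbol\theta_E$ are then independent, with laws $\mu(\cdot\mid E)$. For any deterministic $\varrho\in[1/\log M,1/10]$, the readout is an unbiased estimate of the target.

The map $\boldsymbol\theta\mapsto\psi\varphi_{\boldsymbol\theta}$ is $C\log M$-Lipschitz. Each of the $O(r^{-\nu})$ terms therefore varies by at most $Cr^{\nu+1}\log M$, and the expected error norm is at most $Cr^{1+\nu/2}\log M$. By the bounded differences inequality, the norm is at most $r^{1+\nu/2}\log^3M$, except with probability $e^{-c\log^4M}$.

The error is linear in $(\mathbf p,\mathbf p')$ and $C\log^2M$-Lipschitz in $\varrho$. A union bound over coordinate vectors and an $M^{-2}$-net extends the estimate, up to a constant, to all targets and to the actual $\varrho$. Finally, $(1-3c_1)(1+2/\nu)>1+1/\nu$, so the squared error is at most $M^{-1-1/\nu}$ for large $M$.

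*Tanh.* Work on the event of Lemma 3. Let $P$ project onto the orthogonal complement of the span of the relay outputs, and put $g(\boldsymbol\theta)=P\varphi_{\boldsymbol\theta}$.

For real $\boldsymbol\theta\in[-1,1]^\nu$, the function (10) is analytic and bounded within complex distance $c/(1+\|\mathbf u(t)\|+\|\mathbf u(t-1)\|)$ of $\boldsymbol\theta$. Cauchy's estimate and Gaussian moments give the derivative bounds needed in Lemma 4. Since $g$ vanishes at the relay parameters,

$$\|g\|\le\exp(-M^{c_3})\quad\text{on }[w_0,1]^D\times[-1,1]\times[w_0,1]^D,\tag{15}$$

where $c_3>0$ depends only on $D$.

We carry this estimate to the origin along a ray. Fix $\boldsymbol\theta=(\mathbf w,1,\mathbf w')$ with $\mathbf w,\mathbf w'\in[(1+w_0)/2,1]^D$, and set $\Phi(z)=g(z\boldsymbol\theta)$. Eq. (15) applies for $z\in[z_0,1]$, where $z_0=2w_0/(1+w_0)$.

The function $\Phi$ is analytic and bounded on the sector $\Sigma=\{0<|z|<2,\ |\arg z|<\pi/4\}$. To see this, note that $|\tanh y|\le2$ on the cone $|\operatorname{Im}y|\le|\operatorname{Re}y|$. The outer argument in (10) lies within $4\varrho\le0.4$ of this cone, while the poles of tanh are at distance more than $1.1$ from it.

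Let $\omega(z)$ be the harmonic measure of $[z_0,1]$ in $\Sigma\setminus[z_0,1]$, extended by one on that segment. Since $\log\|\Phi\|$ is subharmonic, the two-constants theorem [19] gives

$$\|\Phi(z)\|\le C\exp\big(-\omega(z)M^{c_3}\big).$$

For real $0<z\le z_0/2$, Harnack's inequality on the disc of radius $z/\sqrt2$ about $z$ gives $\omega(z/2)\ge\omega(z)/8$. Hence $\omega(z)\ge cz^3$ on $(0,1]$, and $\|\Phi\|\le C\exp(-cM^{c_3/2})$ on $[M^{-c_3/6},1]$.

Apply Lemma 4 on $[0,1]$. It gives $\|\Phi\|\le\delta=\exp(-M^{c_4})$ there, with $c_4>0$ depending only on $D$. Finite differences with step $\delta^{1/3}$ then bound both

$$\Phi'(0)=P\big(\mathbf w^T\mathbf u(t)\big)\quad\text{and}\quad\Phi''(0)=2\varrho\,P\big(\mathbf w'^T\mathbf u(t-1)\big)$$

by $C\delta^{1/3}$ in norm. Let $\mathbf w,\mathbf w'$ range over a fixed basis in $[(1+w_0)/2,1]^D$, and use $\varrho\ge1/\log M$. Every target is then within $C\delta^{1/3}\log M$ of the span. The theorem follows with $c_2=c_4/2$. □

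## Appendix C
## The Upper Bound in Theorem 4

Take $\kappa=0$. Fix $\beta\in I$, a time $t$, and an input with $U=\max_\tau\|\mathbf u(\tau)\|$. Apply Gram–Schmidt to $\mathbf x(1),\dots,\mathbf x(t-1)$, adding a new unit vector by a fixed rule whenever a residual vanishes. Let $\mathbf g_j$ list the coordinates of $\mathbf A_j$ in this basis. By Gaussian conditioning, the $\mathbf g_j$ are independent standard Gaussian vectors, independent of $\mathbf W_{\rm in}$.

We have $h_j(t)=\mathbf w_j^T\mathbf u(t)+\mathbf g_j^T\boldsymbol\rho$, where $\boldsymbol\rho$ is common to all $j$. On the event $\|\mathbf A\|\le C\sqrt M$, it satisfies $\|\boldsymbol\rho\|\le CU$. For each deterministic $\boldsymbol\rho$, symmetry gives

$$\mathbb E\big[\mathbf w_j\,\sigma(\mathbf w_j^T\mathbf u(t)+\mathbf g_j^T\boldsymbol\rho)\big]=k_0\mathbf u(t),\qquad k_0=\tfrac12\mathbb Ew_{11}^2.$$

Sub-Gaussian concentration and a polynomial-size net over $\|\boldsymbol\rho\|\le CU$ show that

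$$\big\|(k_0M)^{-1}\mathbf W_{\rm in}^T\mathbf x(t)-\mathbf u(t)\big\|\le CUM^{-1/2}\log M$$

on the norm event, except with probability $M^{-3}$. On that event, the left side is always at most $CU$ and is $CU$-Lipschitz in $\beta$. An $M^{-1}$-net of $I$ therefore bounds the expectation of its squared supremum over $\beta\in I$, restricted to the norm event, by $CU^2M^{-1}\log^2M$.

Averaging over the input and $t$, and applying Markov's inequality, gives $\mathcal L_k^*\le M^{-1}\log^3M$ w.h.p. □

## References

[1] S. Jere, R. Safavinejad, and L. Liu, "Theoretical foundation and design guideline for reservoir computing-based MIMO-OFDM symbol detection," *IEEE Trans. Commun.*, vol. 71, no. 9, 2023.

[2] M. Lukoševičius, "A practical guide to applying echo state networks," in *Neural Networks: Tricks of the Trade*. Springer, 2012, pp. 659–686.

[3] E. Tan, D. Walker, M. Small, and B. Thorne, "Dynamics, complexity and time series analysis," arXiv:2601.04515, 2026.

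[4] C. Gallicchio, "Sparsity in reservoir computing neural networks," arXiv:2006.02957, 2020.

[5] A. Griffith, A. Pomerance, and D. J. Gauthier, "Forecasting chaotic systems with very low connectivity reservoir computers," *Chaos*, vol. 29, 2019.

[6] L. Gonon, L. Grigoryeva, and J.-P. Ortega, "Approximation bounds for random neural networks and reservoir systems," *Ann. Appl. Probab.*, vol. 33, no. 1, 2023.

[7] Z. Li and Y. Yang, "Universality and approximation bounds for echo state networks with random weights," arXiv:2206.05669, 2022.

[8] S. Jere, L. Zheng, K. Said, and L. Liu, "Universal approximation of linear time-invariant (LTI) systems through RNNs: Power of randomness in reservoir computing," arXiv:2308.02464, 2023.

[9] M. Belkin, D. Hsu, S. Ma, and S. Mandal, "Reconciling modern machine-learning practice and the classical bias–variance trade-off," *Proc. Nat. Acad. Sci. USA*, vol. 116, no. 32, 2019.

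[10] Y. Moakher, M. Tiomoko, C. Louart, and Z. Liao, "A random matrix perspective of echo state networks: From precise bias–variance characterization to optimal regularization," arXiv:2509.22011, 2025.

[11] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, 1993.

[12] G. Yehudai and O. Shamir, "On the power and limitations of random features for understanding neural networks," in *Proc. NeurIPS*, 2019.

[13] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, vol. 325, 2014.

[14] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, no. 2, 2011.

[15] C. Fefferman, "Reconstructing a neural net from its output," *Rev. Mat. Iberoam.*, vol. 10, no. 3, 1994.

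[16] Y. Makovoz, "Random approximants and neural networks," *J. Approx. Theory*, vol. 85, no. 1, 1996.

[17] H. Wendland, *Scattered Data Approximation*. Cambridge Univ. Press, 2005.

[18] A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, vol. 44, no. 4, 2016.

[19] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.
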